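# Optimal Rates of MINLIP for the Identification of Monotone Wiener Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the MINLIP estimator recovers a FIR filter of order $d$ that is observed through an unknown monotone function. For a strictly increasing function and $T\ge Cd^2\log d$ noiseless samples of one trajectory driven by white noise, the error is $O(d/T^2)$. No estimator and no open-loop input does better in the worst case. Up to logarithms, the bound holds as soon as $T$ is nearly linear in $d$. The input need not be Gaussian, and the function need not be continuous. If the function is smooth around its steepest point, the same estimator converges at rate $T^{-3}$. Bounds that are optimal up to logarithms are also proved for quantized outputs and for worst-case noise.

## 1 INTRODUCTION

A Wiener system is a linear filter followed by a static nonlinearity. When the nonlinearity is only known to be monotone, the filter can be estimated by (i) correlation or smoothing methods [11], (ii) fitting the filter and the nonlinearity together [2, 14], or (iii) using the order of the outputs [1, 12, 24]. The MINLIP estimator, which Pelckmans [19] brought to this problem from ranking and survival analysis, is of the third kind. It selects the model that reproduces the data with the smallest Lipschitz constant, and it is computed by a convex quadratic program.

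The main theorem of [19] asserts *almost consistency*. The correlation between the estimate and the true filter is claimed to be at least $g(\epsilon)$, where $\epsilon$ measures the spacing of the regressors in $\mathbb R^d$ and $g$ describes the nonlinearity near its steepest point. We show in Section 2.2 that this statement needs a stronger hypothesis. Convergence was later studied by Pelckmans, Dai and Bai [20] and by Dai and Pelckmans [6], who prove it for "rotationally complete" inputs such as Gaussian white noise. We know of no earlier rate for MINLIP.

Rates are known for the corresponding problem with independent regressors, the monotone single-index model. Most of that literature concerns noisy responses, see [2, 23]. The fastest noiseless rate we know of is $T^{-1}$, obtained by Kereta, Klock and Naumova [15] for bi-Lipschitz functions under a linearity condition on the conditional mean of the regressors. For binary outputs of random convolutions, [7, 8] treat sparse vectors and randomly subsampled outputs, with errors that decay more slowly than $T^{-1}$.

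The present analysis starts from the observation that MINLIP does not need regressors that are close in $\mathbb R^d$. It needs about $d$ pairs of samples whose *filter outputs* are close. Among $T^2$ pairs, these have gaps of order $d/T^2$. The difficulty is that successive regressors share $d-1$ entries. Keeping only every $d$-th sample would restore independence, but would limit the accuracy to $d^3/T^2$.

The paper makes three contributions. Section 2 proves the rate $d/T^2$ for a single trajectory (Theorem 1) and a matching minimax lower bound (Theorem 2). Section 3 determines, up to logarithms, the effect of worst-case noise (Theorems 3 and 4); the effect of noise was left open in [19]. Section 4 obtains exact recovery for saturations, the rate $T^{-3}$ for smooth functions, and, up to logarithms, the rate $d/T$ for quantizers. Section 5 lists what remains open.

## 2 Identification from Noiseless Data

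### 2.1 The Model Class

Throughout, $d\ge2$ and $T\ge3$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\angle(a,b)\in[0,\pi]$ is the angle between two vectors.

**Definition 1 (Monotone FIR Wiener System).** Let $a_0\in\mathbb R^d$ be a unit vector, and let $f_0:\mathbb R\to\mathbb R$ be nondecreasing and not constant. With $\mathbf u_t=(u_{t-1},\dots,u_{t-d})^\top$, the system produces
$$z_t=a_0^\top\mathbf u_t,\qquad y_t=f_0(z_t),\qquad t=1,\dots,T .$$
Only the inputs and the $y_t$ are observed.

The results refer to an interval $I$ of length $q\in(0,1]$. The estimator does not know $I$.

**Definition 2 (Slope Defect).** Let $L\le\infty$ be the least Lipschitz constant of $f_0$ on $\mathbb R$, and let $\ell$ be the infimum of its difference quotients on $I$. The slope defect on $I$ is $\omega=1-\ell/L\in[0,1]$, with $\omega=1$ if $L=\infty$.

**Definition 3 ($K$-Exciting Input).** Let $K\ge2$. The input is $K$-exciting on $I$ if the following hold.

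- (A1) The $u_t$ are i.i.d. with mean $0$, variance $1$, density at most $K$, and $\mathbb E\exp(u_t^2/K^2)\le2$.
- (A2) There is $\mu\in\mathbb R^d$ with $\|\mu\|\le K$ such that, for every unit $v\perp a_0$ and every interval $A\subseteq I$,
$$\mathbb P\big(z_t\in A,\ v^\top(\mathbf u_t-\mu)\ge1/K\big)\ge|A|/K .$$

Gaussian white noise qualifies on every $I$, with $\mu=0$ and $K$ depending only on $\sup_{z\in I}|z|$, because $z_t$ and $v^\top\mathbf u_t$ are independent. A log-concave law satisfying (A1), such as the uniform law, qualifies on $I\subseteq[-\frac1{20},\frac1{20}]$ with $K$ independent of $d$ and $a_0$. Indeed $(z_t,v^\top\mathbf u_t)$ is then isotropic and log-concave, so its density exceeds an absolute constant on the disc of radius $1/9$ [17, Theorem 5.14].

The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small.

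### 2.2 Identification by MINLIP

**Definition 4 (MINLIP [19]).** The estimate is
$$a_T=\arg\min_a\|a\|^2\quad\text{s.t.}\quad y_t-y_s\le a^\top(\mathbf u_t-\mathbf u_s)\ \text{ whenever }y_t>y_s.\tag{1}$$

A large multiple of $a_0$ is always feasible. Without ties, only the $T-1$ constraints between consecutive sorted outputs are needed.

Theorem 1 of [19] assumes that every regressor has $d$ neighbours within distance $\epsilon$, in linearly independent directions. This is not enough. Take $d=2$, $a_0=(1,0)^\top$, $f_0(z)=z$, and the input $0,\eta,3\eta,4\eta$. The regressors are $\eta(1,0)$, $\eta(3,1)$ and $\eta(4,3)$. The hypotheses of that theorem hold with $\epsilon=5\eta$ and $g(\epsilon)=1/(1+\epsilon)$. The constraints are $2a_1+a_2\ge2$ and $a_1+2a_2\ge1$, so $a_T=(4/5,2/5)^\top$. Its correlation with $a_0$ is $2/\sqrt5$ for every $\eta$, whereas $g(5\eta)\to1$ as $\eta\to0$.

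What is missing is a difference of regressors pointing against each direction orthogonal to $a_0$. The following deterministic statement uses that condition.

**Lemma 1 (Opposing Pairs).** Let $f_0$ be strictly increasing on $I$, and let $h,\rho>0$. Suppose that for every unit $v\perp a_0$ there are $t,s$ with
$$z_t,z_s\in I,\qquad0<z_t-z_s\le h,\qquad v^\top(\mathbf u_t-\mathbf u_s)\le-\rho .$$
Then $\angle(a_T,a_0)\le\omega h/\rho$.

**Proof:** Write $a_T=\alpha a_0+\beta v$ with $\beta\ge0$ and a unit $v\perp a_0$. The pair belonging to $v$ gives
$$0<y_t-y_s\le\alpha(z_t-z_s)-\beta\rho .$$
Hence $\alpha>0$ and $\beta/\alpha\le h/\rho$. If $L<\infty$, then $La_0$ is feasible, so $\alpha\le\|a_T\|\le L$. In that case
$$y_t-y_s\ge\ell(z_t-z_s)\ge(1-\omega)\alpha(z_t-z_s),$$
which gives $\beta/\alpha\le\omega h/\rho$. The angle is $\arctan(\beta/\alpha)\le\beta/\alpha$. ∎

### 2.3 The Rate of MINLIP in the Noiseless Case

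We use the following published results, besides the scalar Chernoff bounds.

- **(F1)** [21, Theorem 1.1]. If a random vector has independent coordinates with densities at most $K$, its orthogonal projections of dimension one or two have densities at most $C$.
- **(F2)** [16, Section 4]. Let $\Phi$ consist of $r$ fixed rows of an $n\times n$ circulant matrix generated by variables satisfying (A1). If $k\ge2$ and $r\ge Ck\max\{\log^2k\,\log^2n,\ \log(1/\eta)\}$, then with probability at least $1-\eta$, every $k$-sparse $x$ satisfies $\|\Phi x\|^2\le2r\|x\|^2$.
- **(F3)** [22]. Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\lambda_{\min}(\mathbb EY)\ge\nu$. Then $\mathbb P(\lambda_{\min}(Y)\le\nu/2)\le n\exp(-\nu/(8R))$.
- **(F4)** [22]. Let $W$ be a sum of independent centred vectors in $\mathbb R^n$ of norm at most $b$, whose mean squared norms sum to at most $\sigma^2$. Then $\mathbb P(\|W\|\ge x)\le(n+1)\exp(-x^2/(2\sigma^2+2bx/3))$.
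- **(F5)** [4, Theorem 6.12]. If $Z$ is the size of a union of independent random sets, each with at most $d$ elements, then $\mathbb P(Z\le\mathbb EZ/2)\le\exp(-\mathbb EZ/(8d))$. The theorem applies because $Z/d$ is self-bounding: removing one set lowers $Z$ by at most $d$, and these losses sum to at most $Z$.
- **(F6)** [3]. With probability at least $1-\exp(-\tau)$, a sample of $C_\kappa(d+\tau)$ i.i.d. points in $\mathbb R^d$ meets every half-space of probability at least $\kappa$.

The first step shows that the filter output seldom returns quickly to a small set, however narrow the pass band of the filter is.

**Lemma 2 (Returns).** Under (A1), every Borel set $A$ satisfies $\mathbb P(z_t\in A)\le C|A|$ and
$$\sum_{s:\,0<|s-t|<d}\mathbb P(z_t\in A,\ z_s\in A)\le C|A|^2\,d\log d .$$

**Proof:** The first claim is (F1). For the second, extend $a_0$ by zeros to a sequence on $\mathbb Z$. Fix a lag $0<k<d$, put $n=\lceil d/k\rceil\le2d/k$, and let $V$ be plus or minus the shift by $k$. The sequences $a_0$ and $V^na_0$ have disjoint supports, so
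$$\sqrt2=\|a_0-V^na_0\|\le n\|a_0-Va_0\| .$$
Using both signs, the correlation $r=\mathbb Ez_tz_{t+k}$ satisfies $1-|r|\ge n^{-2}$.

The pair $(z_t,z_{t+k})$ is obtained from a two-dimensional orthogonal projection of the input by a linear map of determinant $\sqrt{1-r^2}\ge1/n$. By (F1) its density is at most $Cd/k$. Summing over $k$ gives the claim. ∎

**Definition 5 (Flat Family).** A family of vectors $(x_t)$ is $\Lambda$-flat if $\sum_{t\in S}(v^\top x_t)^2\le\Lambda(d+|S|)$ for every index set $S$ and every unit $v$.

**Lemma 3 (Flat Regressors).** Assume (A1) and $T\ge Cd\log^4T$. With probability at least $1-T^{-5}$, the family $(\mathbf u_t)_{t\le T}$ is $C\log^4T$-flat.

**Proof:** Extend the input to $2T$ independent variables indexed modulo $2T$. Let $\Phi_{kt}=u_{t-k}$ for $1\le k\le r=\lceil Cd\log^4T\rceil$. The matrix with columns $\mathbf u_1,\dots,\mathbf u_T$ is a submatrix of $\Phi$. By (F2), with the stated probability, every choice of at most $d$ of these columns has squared operator norm at most $2r$. A general $S$ splits into at most $1+|S|/d$ such sets. ∎

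The next lemma is in the spirit of the small-ball method [18], but the number of independent groups may be far smaller than the dimension. The vectors are reweighted so that their sum has mean zero. A lower bound on their energy then forces many negative inner products.

**Lemma 4 (Opposing Vectors from Dependent Groups).** Let $\kappa\in(0,1]$ and $\Lambda\ge1$. Consider at most $T$ random vectors $x_t$ in a Euclidean space of dimension at most $d$, divided into mutually independent groups of size $d$. Suppose the family is $\Lambda$-flat with probability at least $1-T^{-4}$, and that
$$\sum_t\mathbb P(x_t\ne0)\le m/\kappa,\qquad\sum_t\mathbb P(v^\top x_t\le-\kappa)\ge\kappa m\quad\text{for every unit }v.\tag{2}$$
If $m\ge C\Lambda^3d\log T$, then with probability at least $1-T^{-3}$, every unit $v$ satisfies $v^\top x_t\le-c/\Lambda$ for at least $cm\Lambda^{-3/2}$ indices $t$. Here $c,C$ depend only on $\kappa$.

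**Proof:** *Truncation.* Put $R=2\Lambda d$. Replace a group $J$ by zeros if $\|\sum_{t\in J}x_tx_t^\top\|>R$. This preserves independence and changes nothing when the family is flat. The second sum in (2) decreases by at most $T^{-3}$, so it stays above $\kappa m/2$.

Let $n_J$ be the number of nonzero vectors in $J$, and let $n_*=\sum_Jn_J$. By Cauchy–Schwarz, $\sum_t|v^\top x_t|\le\sqrt\Lambda(d+n_*)$ when the family is flat. In any case this sum is at most $T\sqrt R$. Writing $w_-=\max(-w,0)$, we get for every unit $v$
$$\mathbb E\sum_t|v^\top x_t|\le C\sqrt\Lambda\,m,\qquad\mathbb E\sum_t(v^\top x_t)_-\ge\frac{\kappa^2m}2,\qquad\mathbb E\sum_t(v^\top x_t)^2\ge\frac{\kappa^3m}2.\tag{3}$$

*Weights.* Let $\epsilon=c/\sqrt\Lambda$. Consider the convex set of vectors $\mathbb E\sum_t\lambda(x_t)x_t$, where $\lambda$ ranges over measurable functions with values in $[\epsilon,1]$. If this set missed $0$, some unit $v$ would have a nonnegative inner product with all its elements. Take $\lambda(x)=1$ where $v^\top x<0$ and $\lambda(x)=\epsilon$ elsewhere. By (3) the inner product is at most $-\kappa^2m/2+C\epsilon\sqrt\Lambda\,m<0$, a contradiction. So we can fix $\lambda$ such that $W=\sum_t\lambda(x_t)x_t$ has mean zero.

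*Concentration.* The contribution $W_J$ of group $J$ to $W$ satisfies $\|W_J\|^2\le Rn_J\le Rd$. Apply (F4) to the vectors $W_J-\mathbb EW_J$, with $b=2\sqrt{Rd}$ and $\sigma^2=Rm/\kappa$. Apply (F3) to the matrices $\sum_{t\in J}x_tx_t^\top$, and Chernoff's bound to the variables $n_J/d\in[0,1]$. Each of the following then fails with probability at most $T^{-4}$:
$$\|W\|\le C\sqrt{Rm\log T},\qquad\lambda_{\min}\Big(\sum_tx_tx_t^\top\Big)\ge\frac{\kappa^3m}4,\qquad n_*\le\frac{2m}\kappa .$$
Assume all three, and flatness of the original family. The excluded probability is at most $4T^{-4}\le T^{-3}$, since $T\ge\kappa m\ge4$.

*Counting.* Fix any unit $v$. Put $w_t=v^\top x_t$ and $S=\{t:w_t^2>2\Lambda\}$. Flatness gives $2\Lambda|S|\le\Lambda(d+|S|)$. Hence
$$|S|\le d,\qquad\sum_{t\in S}w_t^2\le R,\qquad\sum_{t\in S}|w_t|\le d\sqrt{2\Lambda}.$$
It follows that $\sum_t|w_t|\ge(\kappa^3m/4-R)/\sqrt{2\Lambda}\ge cm/\sqrt\Lambda$. Therefore
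$$\sum_t(w_t)_-\ge\sum_t\lambda(x_t)(w_t)_-=\frac12\Big(\sum_t\lambda(x_t)|w_t|-v^\top W\Big)\ge\frac{cm}\Lambda-C\sqrt{\Lambda dm\log T}\ge\frac{c_1m}\Lambda ,$$
where the last step uses $m\ge C\Lambda^3d\log T$.

The indices in $S$ contribute at most a quarter of this lower bound. So do the indices with $(w_t)_-<c_1\kappa/(8\Lambda)$, because $n_*\le2m/\kappa$. Each remaining index contributes at most $\sqrt{2\Lambda}$, so there are at least $cm\Lambda^{-3/2}$ of them. ∎

We now construct the pairs required by Lemma 1. Call $(t,s)$ a *$\Delta$-pair* if $z_t,z_s\in I$ and $\Delta/2\le z_t-z_s\le3\Delta/2$.

**Lemma 5 (Close Pairs).** Let the input be $K$-exciting on $I$. Let $0<m\le qT$ and $\delta=m/(qT^2)$, and let $\Delta\in[2\delta,q/6]$ be an integer multiple of $\delta$.

(a) Suppose $\tau\ge1$, $m\ge C(d+\tau)$, $T\ge Cmd\log d$ and $qT\ge Cd\tau$. With probability at least $1-3\exp(-\tau)$, every unit $v\perp a_0$ has a $\Delta$-pair with $v^\top(\mathbf u_t-\mathbf u_s)\le-1/K$.

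(b) Suppose $m\ge Cd\log^{16}T$. With probability at least $1-T^{-2}$, there is a set of $\Delta$-pairs with two properties. Each time index occurs in at most $C\log T$ of them. For every unit $v\perp a_0$, at least $cm/\log^8T$ of them satisfy $v^\top(\mathbf u_t-\mathbf u_s)\le-c/\log^5T$.

**Proof:** In both cases $\delta\le1/T$, $T\ge Cd\log d$ and $qT\ge Cd$.

*Blocks and cells.* Let $B=\lfloor T/(4d)\rfloor$, so that $Bd\ge T/8$. The blocks of times
$$\{2(i-1)d+1,\dots,(2i-1)d\},\qquad i=1,\dots,2B,$$
use disjoint inputs, so they are independent and identically distributed. Call the first $B$ *reference blocks* and the others *test blocks*.

Place $\lfloor q/(3\Delta)\rfloor$ disjoint intervals of length $3\Delta$ in $I$, and cut the middle third of each into *cells* of length $\delta$. There are at least $q/(6\delta)$ cells. As $Q$ ranges over the cells, the intervals $Q-\Delta$, $Q$, $Q+\Delta$ lie in $I$ and are disjoint, apart from endpoints, which have probability zero.

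*Reference samples.* By (A2), Lemma 2 and Bonferroni's inequality, a given block has some $z_s$ in a given cell with probability at least
$$d\delta/K-Cd^2\delta^2\log d\ge d\delta/(2K).$$
Some reference block therefore visits this cell with probability at least $1-\exp(-T\delta/(16K))\ge cT\delta$. The expected number of visited cells is thus at least $2c_1qT$, for a constant $c_1>0$. By (F5), at least $N=\lceil c_1qT\rceil$ cells are visited, except with probability $\exp(-cqT/d)$.

Condition on reference blocks for which this happens. Mark $N$ visited cells, and for each marked $Q$ choose a reference time $s_Q$ with $z_{s_Q}\in Q$. Let $G$ be the union of the intervals $Q\pm\Delta$ over the marked cells. Its length $p=2N\delta$ lies between $cm/T$ and $Cm/T$.

*Test samples.* Let $\Pi$ be the orthogonal projection onto $a_0^\perp$. A test time $t$ is a *hit* if $z_t\in G$. If $z_t\in Q+\Delta$ with $Q$ marked, assign to $t$ the $\Delta$-pair $(t,s_Q)$ and the vector $x_t=\Pi(\mathbf u_t-\mathbf u_{s_Q})$. If $z_t\in Q-\Delta$, assign $(s_Q,t)$ and $x_t=\Pi(\mathbf u_{s_Q}-\mathbf u_t)$. Put $x_t=0$ if $t$ is not a hit.

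Fix a unit $v\perp a_0$ and a marked $Q$. If $v^\top(\mathbf u_{s_Q}-\mu)\ge0$, apply (A2) to $Q+\Delta$ and $-v$. Otherwise apply it to $Q-\Delta$ and $v$. In either case the resulting event implies $v^\top x_t\le-1/K$. Summing over $Q$ gives
$$\mathbb P(v^\top x_t\le-1/K)\ge p/(2K).\tag{4}$$
Also $\mathbb P(t\text{ is a hit})\le Cp$ by Lemma 2.

*Part (a).* Call a test block $J$ active if it contains a hit. Let $X_J$ be the vector of its first hit, or zero if there is none. A block is active with probability at most $Cdp$. Counting only the outcomes with exactly one hit, (4) and Lemma 2 give
$$\mathbb P(v^\top X_J\le-1/K)\ge\frac{dp}{2K}-Cd^2p^2\log d\ge\frac{dp}{4K},$$
because $T\ge Cmd\log d$. Conditionally on $J$ being active, each of these half-spaces therefore has probability at least $c$.

The number of active blocks is binomial with mean at least $Bdp/(4K)$. So it is at least $cm$, except with probability $\exp(-cm)$. Given which blocks are active, their vectors are i.i.d., and (F6) applies. Each of the three exceptional events has probability at most $\exp(-\tau)$.

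*Part (b).* Discard a hit, and set its vector to zero, if another hit in the same block uses the same cell. Apply Lemma 2 to each set $(Q-\Delta)\cup(Q+\Delta)$. A given time is then discarded with probability at most $CN\delta^2d\log d\le p/(4K)$. By (4), the remaining vectors satisfy (2) in the space $a_0^\perp$, with $\kappa$ depending only on $K$. The test blocks are still independent.

Each test block now uses a given cell at most once, and does so with probability at most $Cd\delta$. Since $Bd\delta\le1$, Chernoff's bound and a union bound show that no cell is used more than $D=C\log T$ times, except with probability $T^{-5}$.

By Lemma 3, the reference regressors are $C\log^4T$-flat except with probability $T^{-5}$, and we include this in the conditioning. The test regressors are independent of them and satisfy the same bound. On these events, every $S$ and every unit $v\perp a_0$ satisfy
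$$\sum_{t\in S}(v^\top x_t)^2\le2\sum_{t\in S}(v^\top\mathbf u_t)^2+2D\sum_{Q\text{ used by }S}(v^\top\mathbf u_{s_Q})^2\le C(d+|S|)\log^5T .$$
Thus Lemma 4 applies with $\Lambda=C\log^5T$, and the pairs of the retained hits have both properties. The total exceptional probability is at most $\exp(-cqT/d)+2T^{-5}+T^{-3}\le T^{-2}$. ∎

**Theorem 1 (Rate of MINLIP).** Let the input be $K$-exciting on an interval $I$ of length $q$. Let $f_0$ be strictly increasing on $I$, with slope defect $\omega$.

(a) If $\tau\ge1$, $T\ge C(d+\tau)d\log d$ and $qT\ge Cd\tau$, then with probability at least $1-3\exp(-\tau)$,
$$\angle(a_T,a_0)\le C\,\frac\omega q\,\frac{d+\tau}{T^2}.$$

(b) If $qT\ge Cd\log^{16}T$, then with probability at least $1-T^{-2}$,
$$\angle(a_T,a_0)\le C\,\frac\omega q\,\frac{d\log^{21}T}{T^2}.$$

In both cases the event does not depend on $f_0$.

Since $\omega\le1$ always, the rate $d/T^2$ requires no regularity of $f_0$. The factor $\omega$ plays the role of $1-g$ in [19]. It confirms the idea, put forward there, that near-linearity at the steepest point helps MINLIP. No condition is placed on the poles, zeros or bandwidth of the filter.

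**Proof:** Apply Lemma 5 with $\Delta=2\delta$, which is at most $2/T\le q/6$. Take $m=C(d+\tau)$ in case (a) and $m=Cd\log^{16}T$ in case (b). The hypotheses ensure $m\le qT$. Then apply Lemma 1 with $h=3m/(qT^2)$, and with $\rho=1/K$ or $\rho=c/\log^5T$ respectively. ∎

### 2.4 Optimality of the Rate

**Theorem 2 (Lower Bound).** Let $T\ge d$ and $r=(d-1)/(22T^2)$.

(a) Fix any open-loop input, deterministic or random, and any estimator $\tilde a$. There are a unit vector $a_0$ and a strictly increasing Lipschitz function $f_0$, both nonrandom, such that $\mathbb P(\angle(\tilde a,a_0)>r)\ge1/2$.

(b) Fix any input sequence and any $\omega\in(0,1)$. There are two systems, each with slope defect at most $\omega$ on every interval, that give the same outputs although their filters are at an angle of at least $\omega r/4$.

Thus for $T\ge Cd^2\log d$, the minimax error over strictly increasing nonlinearities is of exact order $d/T^2$, and MINLIP with white Gaussian input attains it. The count of orderings in the proof follows Cover [5], and such counts are standard in lower bounds for quantization [9, 13]. The remaining task is to show that the output values can be made to reveal almost nothing beyond their order.

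**Proof:** Fix the input. The hyperplanes $(\mathbf u_t-\mathbf u_s)^\perp$ with $\mathbf u_t\ne\mathbf u_s$ number at most $T^2$. They divide the unit sphere into at most
$$2\sum_{i=0}^{d-1}\binom{T^2-1}i\le2\Big(\frac{\mathrm e\,T^2}{d-1}\Big)^{d-1}$$
open regions, on each of which the order of the numbers $a^\top\mathbf u_t$ is constant. A cap of angular radius $r$ has normalized measure at most $r^{d-1}$. Hence one cap per region covers measure at most $2\cdot8^{1-d}\le1/4$.

(a) Draw $a_0$ uniformly from the sphere. By the count above, a randomized estimator that sees only the input and the order of the outputs is within $r$ of $a_0$ with probability at most $1/4$.

Let $\epsilon=1/12$. Choose nonrandom disjoint compact intervals $A_1<\dots<A_N$, with $N\ge T$, such that with probability at least $1-\epsilon$ all $z_t$ lie in their union and distinct values lie in distinct intervals. To obtain them, take a long fine grid that avoids the atoms of the $z_t$, and delete small neighbourhoods of the grid points.

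Gravin, Sun and Tang [10, Lemma 2.4] construct bounded random integers $F_1<\dots<F_N$ such that any two subsequences of equal length have laws within total variation distance $\epsilon$. Draw these independently of $a_0$ and the input, together with independent $\xi_j$ uniform on $[0,\frac12]$. Let $\phi$ equal $F_j+\xi_j$ on $A_j$, be linear between these intervals, and be constant beyond them. Put $f_0(z)=\phi(z)+\eta z$, where $\eta>0$ is so small that $|\eta z|\le\epsilon/(2T)$ on every $A_j$. This function is strictly increasing and Lipschitz.

Condition on $a_0$ and the input, and suppose that the $n$ distinct values of $z_t$ lie in distinct intervals $A_{j_1}<\dots<A_{j_n}$. Dropping the terms $\eta z_t$ shifts $n$ independent uniform variables, and changes the law of the outputs by at most $\epsilon$. Replacing $(F_{j_i}+\xi_{j_i})_{i\le n}$ by $(F_i+\xi_i)_{i\le n}$ changes it by at most another $\epsilon$. The resulting outputs can be generated from the order alone.

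So $\tilde a$ is within $r$ of $a_0$ with probability at most $1/4+3\epsilon=1/2$, on average over $(a_0,f_0)$. Some fixed pair therefore satisfies the claim.

(b) By the same count, some region lies in no cap of radius $r$. It contains unit vectors $b,b'$ at an angle $\vartheta\in(r,\pi)$. Put $a=b+b'$ and $a'=b+(1-\omega)b'$. Since $b$ and $b'$ induce the same order, the piecewise linear function $f$ that sends each $a^\top\mathbf u_t$ to $a'^\top\mathbf u_t$, continued with slope $1$, has slopes in $[1-\omega,1]$. The systems $(a,f)$ and $(a',\mathrm{id})$ give the same outputs, and normalizing the filters does not change the slope defects. Finally
$$\tan\angle(a,a')=\frac\omega{2-\omega}\tan\frac\vartheta2,$$
so $\angle(a,a')\ge\omega\vartheta/4$ by concavity of the arctangent. ∎

## 3 IDENTIFICATION FROM NOISY DATA

### 3.1 Model Class

As in [19], the disturbance enters between the filter and the nonlinearity.

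**Definition 6 (Disturbed System).** The outputs are $y_t=f_0(z_t+e_t)$. The vector $e\in\mathbb R^T$ is arbitrary and may depend on the input.

For $\gamma>0$, the estimator proposed in [19] is a minimizer $(a_T,\hat e)$ of
$$\|a\|^2+\gamma\|\varepsilon\|_1\quad\text{s.t.}\quad y_t-y_s\le a^\top(\mathbf u_t-\mathbf u_s)+\varepsilon_t-\varepsilon_s\ \text{ whenever }y_t>y_s.\tag{5}$$

### 3.2 The Rate of MINLIP for Noisy Data

**Theorem 3 (Worst-Case Noise).** Let the input be $K$-exciting on $I$, let $qT\ge Cd\log^{16}T$, and fix $0<\mathcal E\le cq^2T/\log^9T$. With probability at least $1-T^{-2}$, the following holds simultaneously for all $f_0$ with $0<\ell\le L<\infty$, all $e$ and all $\gamma$ such that $L\|e\|_1+L^2/\gamma\le\ell\mathcal E$. Every solution of (5) satisfies
$$\angle(a_T,a_0)\le C\log^{21}T\left(\frac d{qT^2}+\frac{\sqrt{\mathcal E/q}}T+\frac{\mathcal E}{qT}\right).$$

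The estimator need not know the noise level, because every sufficiently large $\gamma$ is allowed. For fixed $q$ and $L/\ell$, and mean disturbance $\bar e=\|e\|_1/T$, the bound is $d/T^2+\sqrt{\bar e/T}+\bar e$ up to logarithms.

**Proof:** The point $(La_0,Le)$ is feasible, so $\|\hat e\|_1\le L\|e\|_1+L^2/\gamma\le\ell\mathcal E$. Hence the numbers $b_t=|e_t|+|\hat e_t|/\ell$ sum to at most $2\mathcal E$. Put
$$\mathcal E'=C\mathcal E\log^9T,\qquad m_0=Cd\log^{16}T,\qquad m=\max\big\{m_0,\ \min(qT,\,T\sqrt{q\mathcal E'})\big\}.$$
Let $\delta=m/(qT^2)$, and let $\Delta$ be the least integer multiple of $\delta$ that is at least $\max(2\delta,\mathcal E'/m)$. Then
$$\Delta\le2\delta+\frac{\mathcal E'}m\le\frac{2m_0}{qT^2}+\frac{3\sqrt{\mathcal E'/q}}T+\frac{\mathcal E'}{qT}\le\frac q6,\tag{6}$$
where the last step uses the hypotheses on $T$ and $\mathcal E$. Work on the event of Lemma 5(b).

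Write $a_T=\alpha a_0+\beta v$ as in Lemma 1. At least $cm/\log^8T$ of the pairs satisfy $v^\top(\mathbf u_t-\mathbf u_s)\le-\rho$, with $\rho=c/\log^5T$. Each time index occurs in at most $C\log T$ of them. By averaging, one of these pairs has
$$b_t+b_s\le\mathcal E'/(4m)\le\Delta/4 .$$

Let $h=z_t-z_s\in[\Delta/2,3\Delta/2]$. Then $z_s\le z_s+|e_s|<z_t-|e_t|\le z_t$, and all these points lie in $I$. By monotonicity, $y_t-y_s\ge\ell(h-|e_t|-|e_s|)>0$. So (5) contains the constraint for this pair, and it gives
$$0<\ell(h-b_t-b_s)\le\alpha h-\beta\rho .$$
Thus $\alpha>0$ and $\beta/\alpha\le3\Delta/(2\rho)$. Now use (6). ∎

The first term of the bound is needed by Theorem 2(b). The other two are needed as well.

**Theorem 4 (Lower Bound with Noise).** Assume (A1) and $0<\mathcal E\le T$. There are fixed unit vectors $a,a'$ with
$$\angle(a,a')\ge\frac{c\,(\sqrt{\mathcal E}+\mathcal E)}{T\sqrt{\log T}}$$
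for which the following holds with probability at least $1/2$. The outputs of the noiseless system $(a,\mathrm{id})$ are also produced by the filter $a'$, some function with slopes in $[2/3,2]$, and some disturbance with $\|e\|_1\le\mathcal E$.

The function and the disturbance depend on the input, as they may in Theorem 3.

**Proof:** Let $h=c\max(\sqrt{\mathcal E},\mathcal E)/T$. Let $a$ be the first coordinate vector, and obtain $a'$ by rotating it towards the second through the angle $ch/\sqrt{\log T}$. Put $z_t=a^\top\mathbf u_t=u_{t-1}$ and $z_t'=a'^\top\mathbf u_t$. With probability at least $3/4$, all inputs involved are at most $C\sqrt{\log T}$ in absolute value, and then $|z'_t-z_t|\le h$ for all $t$.

Call $t$ *crowded* if $|z_t-z_s|\le4h$ for some $s\ne t$. The expected number of crowded times is at most $8KT^2h$. With probability at least $3/4$, there are at most $n=\min(T,32KT^2h)$ of them.

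On both events, let $\psi$ be the piecewise linear interpolant of $z_t\mapsto z'_t-z_t$ over the uncrowded times, continued by constants. Take $\psi=0$ if there are no such times. Then $|\psi|\le h$ and $|\psi'|\le1/2$, so $f=(\mathrm{id}+\psi)^{-1}$ has slopes in $[2/3,2]$.

Put $e_t=z_t+\psi(z_t)-z'_t$, so that $f(z'_t+e_t)=z_t$. This disturbance vanishes at uncrowded times and is at most $2h$ in absolute value elsewhere. Hence $\|e\|_1\le2hn\le\mathcal E$. ∎

## 4 Case Studies

This section applies the bounds to the kinds of system that are discussed or simulated in [19].

### 4.1 Saturations and smooth nonlinearities

Suppose $f_0$ is linear on $I$ with its maximal slope, as for a saturation or a dead zone. Then $\omega=0$. By Theorem 1(b), $a_T$ is *exactly* a positive multiple of $a_0$ with probability at least $1-T^{-2}$, once $qT\ge Cd\log^{16}T$.

Next suppose that $f_0'(z)\ge L(1-H(z-z^*)^2)$ in a neighbourhood of $z^*$ on which the input is $K$-exciting. This inequality holds near a global maximum of $f_0'$ whenever $f_0\in C^3$. It covers $\tanh$ and the test function $2+\tanh(5z+2)+\frac12\tanh(5z-3)$ of [19]. Take $I$ centred at $z^*$ with $q=Cd\tau/T$, so that $\omega\le Hq^2$. Once $I$ fits in the neighbourhood, $Hq^2<1$ and $T\ge C(d+\tau)d\log d$, Theorem 1(a) gives
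$$\angle(a_T,a_0)\le\frac{CH\,d\tau(d+\tau)}{T^3}$$
with probability at least $1-3\exp(-\tau)$. The estimator has no tuning parameter, so it adapts to this smoothness automatically.

### 4.2 Quantized outputs

Call $\theta$ a *point of increase* if $f_0(z)<f_0(z')$ whenever $z<\theta<z'$. Every nonconstant nondecreasing function has one, namely $\sup\{z:f_0(z)\le y\}$ for any $y$ strictly between $\inf f_0$ and $\sup f_0$. With Gaussian input, the next theorem therefore covers every system of Definition 1.

**Theorem 5 (Arbitrary Monotone Nonlinearity).** Let the input be $K$-exciting on an interval of length $q$ centred at a point of increase $\theta$. If $qT\ge Cd\log^{13}T$, then with probability at least $1-T^{-3}$ the solution of (1) satisfies
$$\angle(a_T,a_0)\le\frac{Cd\log^{17}T}T .$$

This is optimal up to logarithms. For $f_0=\operatorname{sign}$ the outputs are determined by $T$ hyperplanes, and the count in Theorem 2 gives the lower bound $(d-1)/(22T)$.

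**Proof:** Let $m=Cd\log^{13}T$, $\delta=m/T\le q/2$ and $\sigma_t=\operatorname{sign}(z_t-\theta)$. For times in the blocks of Lemma 5, put
$$x_t=\sigma_t\big(\Pi(\mathbf u_t-\mu),\,1\big)\in a_0^\perp\times\mathbb R\quad\text{if }|z_t-\theta|\le\delta,$$
and $x_t=0$ otherwise.

Given a unit vector $(w,b)$, apply (A2) on the side of $\theta$ where $\sigma_tb\le0$. With probability at least $\delta/K$, it gives $(w,b)^\top x_t\le-\|w\|/K-|b|\le-1/K$. Also $\mathbb P(x_t\ne0)\le C\delta$, so (2) holds. Lemma 3 and $\|\mu\|\le K$ give flatness with $\Lambda=C\log^4T$.

By Lemma 4, with the stated probability, every $(w,b)$ has a $t$ with $x_t\ne0$ and $(w,b)^\top x_t\le-\rho\|(w,b)\|$, where $\rho=c/\log^4T$. The choices $(0,\pm1)$ show that there are samples on both sides of $\theta$.

Write $a_T=\alpha a_0+w$ with $w\perp a_0$. By (1), $a_T$ strictly separates the samples above $\theta$ from those below it. So there is a number $b$ with
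$$\sigma_t\big(\alpha(z_t-\theta)+w^\top(\mathbf u_t-\mu)+b\big)>0\quad\text{whenever }z_t\ne\theta .$$
For the index belonging to $(w,b)$, this gives $\alpha|z_t-\theta|>\rho\|w\|$. Hence $\alpha>0$ and $\|w\|/\alpha\le\delta/\rho$. ∎

### 4.3 Infinite impulse responses

Let the true filter be strictly causal and exponentially stable, with unit norm. Let the input be Gaussian white noise, and let $0<\ell\le L<\infty$ on some interval. Choose $d$ to be a multiple of $\log T$ large enough that the impulse response beyond lag $d$ has norm at most $T^{-5}$.

Treat the contribution of this tail as the disturbance. Then $\mathbb E\|e\|_1\le T^{-4}$, so $\|e\|_1\le T^{-2}$ with probability at least $1-T^{-2}$. After normalizing the truncated filter, Theorem 3 applies with $\gamma=T^2$ and $\mathcal E=O(T^{-2})$. With probability at least $1-2T^{-2}$, the estimator (5) recovers the direction of the whole impulse response to within $O(T^{-2}\log^{22}T)$. The constant here depends on the system.

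## 5 DISCUSSION

For noiseless data and strictly increasing nonlinearities, MINLIP with white input attains the minimax rate $d/T^2$ from a single trajectory. The constraints in (1) alone give this rate. Minimizing the Lipschitz constant adds the factor $\omega$, which yields the faster rate for smooth functions and exact recovery for saturations.

Several questions remain. The powers of $\log T$ are certainly not optimal, and we do not know whether the bound of Theorem 1(a) holds without logarithms when $T$ is nearly linear in $d$. The rate $T^{-3}$ is only an upper bound, and methods that exploit higher derivatives may improve on it. Theorem 2 does not cover inputs chosen by feedback. Finally, Section 3 treats worst-case disturbances, and does not give the rate of (5) for independent noise of fixed variance.
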